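# A SHORT PROOF OF ADAPTIVITY FOR EMPIRICAL BAYES WAVELET THRESHOLDS

Claude

*Autonomous unpublished manuscript*

> Johnstone and Silverman showed that wavelet thresholds chosen level by level, by marginal maximum likelihood in a sparse mixture prior, attain the optimal rates over Besov bodies for every $0<p\le\infty$ and every loss exponent $0<q\le2$. This paper gives a short, self-contained proof of their main theorem.
>
> The first-order condition for the likelihood bounds the residuals for every data vector, so no probability estimate is needed to show that the threshold is not too high. One Chernoff bound shows that it is not too low. Together these give an oracle inequality for a single sequence, from which the theorem follows by summing geometric series.
>
> Modified thresholds are covered, as is the posterior mean when $q>1$. The argument needs fewer conditions on the prior than the original, and slightly improves one remainder term.

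*AMS subject classifications.* Primary 62C12, 62G08; secondary 62G20.

*Key words and phrases.* Adaptivity, Besov body, marginal maximum likelihood, oracle inequality, thresholding.

## 1. Introduction.

1.1. *Background.* Wavelet shrinkage splits the estimation of a function into sequence problems, one for each resolution level. After rescaling, each has the form

$$Z_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,$$

with independent standard normal errors. Johnstone and Silverman [12] give each $\mu_i$ a prior that has mass $1-w$ at zero and spreads the rest according to a density $\gamma$. They estimate $w$ from the marginal likelihood, and threshold the data at the point $\hat t$ where the fitted posterior median leaves zero. Their main result, Theorem 1 of [12], says that this procedure adapts over a wide scale of Besov bodies and losses.

Most of the proof lies in the companion paper [11], where Sections 5–9 derive the single sequence risk bounds. Those sections analyze the moments of the score function, deduce probability bounds on both sides of $\hat t$, and combine these with risk bounds for random thresholds. We know of no other proof of the theorem.

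1.2. *Approach and results.* Let $\rho$ be the likelihood ratio of the nonzero component of the model against pure noise. Our starting point is the inequality

$$\sum_{i=1}^n\rho(|Z_i|\wedge\hat t)\le 2n,$$

which holds for all data and takes a few lines to prove. Since $\rho(z)$ grows like the exponential of a multiple of $z^2$, and the $i$th residual is at most a multiple of $1+|Z_i|\wedge\hat t$, large residuals are always rare. This settles the uniform boundedness of the risk, and also the contribution of every coordinate with $|\mu_i|>1$.

The other coordinates cause trouble only if $\hat t$ is too low. To bound the probability of that event, we compare the mean of the score with its own second moment under pure noise. Neither quantity has to be evaluated asymptotically.

The outcome is one oracle inequality, Theorem 2, with a free parameter $\lambda$. It replaces the separate bounds for dense, sparse and very sparse signals used in [12]. The wavelet result, Theorem 1, comes from choosing $\lambda$ at each level. Beyond elementary probability and Mills' ratio, no outside result is used.

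1.3. *Related bibliography.* The estimator and the rates are due to Johnstone and Silverman [11, 12]. We also keep two of their devices: locating $\hat t$ by the sign of the score, and splitting the risk according to whether $\hat t$ exceeds a fixed level. Later studies of the same estimated weight, such as Castillo and Mismer [2] and Castillo and Roquain [3], build on their analysis of the score moments.

The identity behind Lemma 1 is the two-component case of the gradient condition for mixture likelihoods; see Lindsay [13]. Jiang and Zhang [9] make a related use of likelihood maximization to bound a fitted mixture density from below. Lemma 2 is the inequality of Chapman and Robbins [4], combined with a second moment calculation familiar in signal detection [8].

The benchmark in Theorem 2 goes back to Donoho and Johnstone [6]. For squared error, comparable oracle inequalities were obtained by Birgé and Massart [1] for penalized least squares, and by Jiang and Zhang [10] for false discovery rate thresholds. In the proof of Theorem 1, the values of $\lambda$ in the regular case are thresholds of the form introduced by Delyon and Juditsky [5], and the two critical levels are those of [7, 12].

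1.4. *Structure of the paper.* Section 2 defines the procedure and Section 3 states the two theorems. Both are proved in Section 4. Section 5 checks that the posterior median and mean are covered, and discusses the role of heavy tails.

## 2. Mixture priors and thresholds.

Write $\varphi$ for the standard normal density and $\tilde\Phi$ for its upper tail probability. The symbol $E_m$ denotes expectation over one observation $Z\sim N(m,1)$. The letter $c$ stands for positive constants that may change from one occurrence to the next. They depend only on the prior, the rule and the fixed parameters, and never on the signal, $n$, $\lambda$, $N$ or $C$.

2.1. *Conditions on the prior.* Let $\gamma$ be a symmetric probability density, and put

$$\rho(z)=\frac{(\gamma\star\varphi)(z)}{\varphi(z)}=2\int_0^\infty\cosh(zu)\,e^{-u^2/2}\gamma(u)\,du .$$

This function is positive, even and increasing in $|z|$, and $E_0\rho(Z)=1$. Our only further assumption is that, for some $\delta\in(0,1)$,

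$$\rho(z)\ge\delta e^{\delta z^2}\qquad\text{for all }z.\tag{1}$$

The first of the three conditions on $\gamma$ in [12] is:

(H) $\gamma$ is symmetric and unimodal, and $\log\gamma$ is Lipschitz, with constant $\kappa$ say.

The Lipschitz bound passes from $\log\gamma$ to $\log(\gamma\star\varphi)$, so (H) gives

$$\rho(z')/\rho(z)\le\exp\{\kappa|z-z'|+(z'^2-z^2)/2\}.\tag{2}$$

Taking $z'=0$ shows that (H) implies (1).

2.2. *The threshold and its estimate.* Given an observation $z\ge0$, the posterior masses of $(0,\infty)$, $\{0\}$ and $(-\infty,0)$ are proportional to

$$w\int_0^\infty e^{zu-u^2/2}\gamma(u)\,du,\qquad 1-w,\qquad w\int_0^\infty e^{-zu-u^2/2}\gamma(u)\,du .$$

The posterior median is therefore positive if $wV(z)>1-w$, and zero otherwise, where

$$V(z)=2\int_0^\infty\sinh(zu)\,e^{-u^2/2}\gamma(u)\,du .$$

Since $V$ increases continuously from $0$ to $\infty$, thresholds $t\ge0$ correspond one to one with weights $w\in(0,1]$, through the decreasing function $w(t)=1/\{1+V(t)\}$. We have $V\le\rho\le V+1$ on $[0,\infty)$, and so

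$$1-w(t)\le w(t)\rho(t)\le1 .\tag{3}$$

Apart from a term free of $w$, the marginal log-likelihood is the concave function

$$\ell(w)=\sum_{i=1}^n\log\{1-w+w\rho(Z_i)\}.$$

Let $\hat w$ maximize $\ell$ over $[w(\sqrt{2\log n}),1]$, and define $\hat t$ by $w(\hat t)=\hat w$. For $A>0$ and $n\ge2$, the *modified threshold* is

$$\hat t_A=\begin{cases}\hat t,&\text{if }\hat t^{\,2}\le2\log n-5\log\log n,\\ \sqrt{2(1+A)\log n},&\text{otherwise.}\end{cases}$$

If $A=0$ or $n=1$, put $\hat t_A=\hat t$. Since $2x-5\log x\ge x/7$ for $x>0$, in all cases

$$\hat t\le\hat t_A\le c\,\hat t .\tag{4}$$

2.3. *Shrinkage rules.* The estimate of $\mu_i$ is $\hat\mu_i=\eta(Z_i,\hat t_A)$. We assume that, for some constant $b$ and all $z\in\mathbb R$ and $t\ge0$:

(R1) $\eta(z,t)$ lies between $0$ and $z$;

(R2) $|z-\eta(z,t)|\le b(1+t)$;

(R3) $\eta(z,t)=0$ when $|z|\le t$.

Every thresholding rule with bounded shrinkage in the sense of [11, 12] has these properties. Hard and soft thresholding are examples. So is the posterior median under (H), as Section 5.1 shows.

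## 3. Theoretical results.

3.1. *Coefficient arrays in Besov bodies.* Fix a coarsest level $L\ge0$. The array $\theta$ consists of vectors $\theta_j$, $j\ge L-1$, of lengths $K_j$. Here $2^{j-1}\le K_j\le2^j$ for $j\ge L$, and $2^{L-1}\le K_{L-1}\le2^L$. Put $N=\sum_{j=L-1}^{J-1}K_j$, so that $2^{J-1}\le N\le2^J$, and assume $N\ge2$. For $j<J$ we observe independent variables $Y_{jk}\sim N(\theta_{jk},N^{-1})$.

Set $\hat\theta_{L-1}=Y_{L-1}$, and $\hat\theta_j=0$ for $j\ge J$. For $L\le j<J$, obtain $N^{1/2}\hat\theta_j$ by applying the procedure of Section 2 to $N^{1/2}Y_j$, with $n=K_j$. The risk is

$$R_{N,q,s}(\theta)=E\|\hat\theta_{L-1}-\theta_{L-1}\|_q^q+\sum_{j=L}^\infty2^{sqj}E\|\hat\theta_j-\theta_j\|_q^q .$$

**THEOREM 1.** *Assume (1) and (R1)–(R3). Let $0<p\le\infty$, $0<q\le2$, $\sigma\ge0$ and $\alpha-\sigma>(\frac1p-\frac1q)_+$. Put $a=\alpha+\frac12-\frac1p$ and $s=\sigma+\frac12-\frac1q$, and let $A\ge\max(sq,0)$. If*

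$$\|\theta_j\|_p\le C2^{-aj}\qquad\text{for all }j\ge L,$$

*then, with $c$ independent of $C$ and $N$,*

$$R_{N,q,s}(\theta)\le c\{\Lambda(C,N)+C^qN^{-r''q}+N^{-q/2}\log^\nu N\}.\tag{5}$$

*Here $r''=\alpha-\sigma-(\frac1p-\frac1q)_+$ and, with $r=(\alpha-\sigma)/(2\alpha+1)$ and $r'=(a-s)/(2a)$,*

$$\Lambda(C,N)=\begin{cases}C^{(1-2r)q}N^{-rq},&ap>sq,\\ C^{(1-2r')q}N^{-r'q}\log^{r'q+1}N,&ap=sq,\\ C^{(1-2r')q}N^{-r'q}\log^{r'q}N,&ap<sq,\end{cases}\qquad \nu=\begin{cases}0,&sq<A,\\ (q+1)/2,&sq=A>0,\\ 2+q/2,&sq=A=0.\end{cases}$$

REMARKS. This contains Theorem 1 of [12]. The last value of $\nu$ is there $3+(q-p\wedge2)/2$, which equals ours for $p\ge2$ and is larger for $p<2$. That theorem also assumes $\alpha\ge1/p$, which makes the second term of (5) negligible but is not needed for the inequality. The exponent $r'$ is used only when $ap\le sq$, and in that case $a>s>0$.

3.2. *An oracle inequality for a single sequence.* For $\mu\in\mathbb R^n$, define

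$$M(\lambda)=\sum_{i=1}^n(|\mu_i|\wedge\lambda)^q,\qquad \Delta_A(n)=\begin{cases}\{\log(en)\}^{1+q/2},&A=0,\\ n^{-A}\{\log(en)\}^{(q-1)/2},&A>0.\end{cases}$$

**THEOREM 2.** *Assume (1) and (R1)–(R3), and let $0<q\le2$ and $A\ge0$. For all $n\ge1$, $\mu\in\mathbb R^n$ and $\lambda\ge1$,*

$$E\|\hat\mu-\mu\|_q^q\le c\{M(\lambda)+ne^{-\lambda^2}+\Delta_A(n)\}.\tag{6}$$

REMARK. The three regimes of Theorem 3 in [12] correspond to three choices of $\lambda$. Taking $\lambda=1$ bounds the risk by $cn$. If $p<q$ and $\|\mu\|_p^p\le ne^{-\lambda^2}$, the bound is $c\{ne^{-\lambda^2}\lambda^{q-p}+\Delta_A(n)\}$. Letting $\lambda\to\infty$ gives $c\{\|\mu\|_q^q+\Delta_A(n)\}$.

## 4. Proofs of main results.

4.1. *Three lemmas.* The first lemma is deterministic. It is the only control of $\hat t$ from above that we need.

**LEMMA 1.** *For every data vector, $\sum_{i=1}^n\rho(|Z_i|\wedge\hat t)\le2n$.*

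PROOF. Let $F(x)=x/(1-\hat w+\hat wx)$. Either $\hat w=1$ or $\ell'(\hat w)\le0$, so

$$\sum_{i=1}^nF(\rho(Z_i))=n+(1-\hat w)\ell'(\hat w)\le n .$$

The function $F$ is nondecreasing, and $F(x)\ge x/2$ when $\hat wx\le1$. By (3), the latter applies to $x=\rho(|Z_i|\wedge\hat t)$, which is at most $\rho(Z_i)$. Hence $F(\rho(Z_i))\ge\frac12\rho(|Z_i|\wedge\hat t)$. □

The second lemma says that a small mean affects an even statistic only at second order.

**LEMMA 2.** *If $\psi$ is even and $E_0\psi^2<\infty$, then $E_m\psi\le E_0\psi+m^2e^{m^2/2}(E_0\psi^2)^{1/2}$.*

PROOF. By symmetry, $E_m\psi-E_0\psi=E_0[\psi(Z)\{e^{-m^2/2}\cosh(mZ)-1\}]$. The factor in braces has second moment $\cosh(m^2)-1\le m^4e^{m^2}$. Apply the Cauchy–Schwarz inequality. □

For the third, fix $t_0\ge2$ such that $w(t_0)\le\frac14$.

**LEMMA 3.** *There is a constant $c_1\ge1$ such that, for $t_0\le t<\sqrt{2\log n}$,*

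$$P(\hat t\le t)\le\exp\{-n\tilde\Phi(t)/36+c_1t^{-q}M(t)\}.$$

PROOF. Put $w=w(t)$ and define the even functions

$$x=w(\rho-1),\qquad h=\frac{x}{1+x},\qquad\psi=e^{h/2}-1 .$$

If $\hat t\le t$, then $\hat w\ge w$ and $\hat w$ is not the left endpoint of its range. By concavity, $\sum_ih(Z_i)=w\ell'(w)\ge0$. Markov's inequality now gives

$$P(\hat t\le t)\le\prod_i(1+E_{\mu_i}\psi)\le\exp\Big(\sum_iE_{\mu_i}\psi\Big).\tag{7}$$

Since $x\ge-\frac14$, we have $-\frac13\le h<1$, and therefore

$$x=h+\frac{h^2}{1-h}\ge h+\tfrac34h^2,\qquad\psi\le\tfrac12h+\tfrac14h^2,\qquad|\psi|\le|h|\le\min(1,\tfrac43|x|).$$

Let $D=E_0h^2$. Because $E_0x=0$, the first two inequalities give $E_0\psi\le-D/8$.

Both of the bounds that we need on $D$ come from (3). For $|z|>t$ we have $x(z)\ge1-2w\ge\frac12$, so $h(z)\ge\frac13$. Thus $D\ge\frac29\tilde\Phi(t)$, and

$$E_0\psi\le-\tilde\Phi(t)/36 .$$

In the other direction, $E_0|x|\le2w$, so by (3) and (1),

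$$E_0\psi^2\le D\le\tfrac43E_0|x|\le3w\le3/\rho(t)\le ce^{-\delta t^2}.$$

If $m^2\le\delta t^2/2$, Lemma 2 yields $E_m\psi-E_0\psi\le cm^2e^{-\delta t^2/4}\le cm^2/t^2$. For other $m$, the difference is at most $2$. Since $q\le2$, in either case

$$E_m\psi\le-\tilde\Phi(t)/36+c_1\min(1,|m|/t)^q .$$

Substitute this in (7). □

4.2. *Proof of Theorem 2.* Put $Q=M(\lambda)+ne^{-\lambda^2}$ and $H(t)=t^q\tilde\Phi(t)$. By Mills' inequality $\tilde\Phi(t)<\varphi(t)/t$, the function $H$ decreases on $[2,\infty)$ and satisfies $H(t)\le e^{-t^2/4}$ there.

*Large coordinates.* Let $y_i=|Z_i|\wedge\hat t$ and $d_i=|\mu_i|\wedge(1+y_i)$. By (R1), (R2) and (4),

$$|Z_i-\hat\mu_i|\le\min\{|Z_i|,\,b(1+\hat t_A)\}\le c(1+y_i).$$

Condition (R1) also gives $|\hat\mu_i-\mu_i|\le|\varepsilon_i|+|\mu_i|$. Together these show that

$$|\hat\mu_i-\mu_i|\le|\varepsilon_i|+cd_i .$$

If $\delta y_i^2\le2\lambda^2$, then $d_i\le c(|\mu_i|\wedge\lambda)$. If not, then by (1),

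$$d_i^q\le ce^{\delta y_i^2/2}\le ce^{-\lambda^2}e^{\delta y_i^2}\le ce^{-\lambda^2}\rho(y_i).$$

Lemma 1 therefore gives $\sum_id_i^q\le cQ$ for all data. Hence, for any fixed set $I$ of indices,

$$E\sum_{i\in I}|\hat\mu_i-\mu_i|^q\le c(|I|+Q).\tag{8}$$

At most $M(\lambda)$ indices have $|\mu_i|>1$, so these contribute at most $cQ$ to the risk.

*Small coordinates.* For a fixed $T\ge2$, let $\psi_T(z)=|z|^qI[|z|>T]$. By (R1), (R3) and the usual normal tail estimate, this even function satisfies

$$|\eta(z,t)|^q\le\psi_T(z)\le|z|^q\quad\text{for all }t\ge T,\qquad E_0\psi_T\le cH(T).\tag{9}$$

Suppose $|\mu_i|\le1$. On the event $\hat t_A\ge T$, use (9) and Lemma 2. On its complement, use $|\hat\mu_i|\le|Z_i|$ and the Cauchy–Schwarz inequality. This gives

$$E|\hat\mu_i|^q\le c\{H(T)+\mu_i^2+P(\hat t_A<T)^{1/2}\}.$$

For these indices $\mu_i^2\le|\mu_i|^q=(|\mu_i|\wedge\lambda)^q$. Summing over them, and adding the large coordinates, we obtain

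$$E\|\hat\mu-\mu\|_q^q\le c\{Q+nH(T)+nP(\hat t_A<T)^{1/2}\}.\tag{10}$$

*Choice of $T$.* Let $K=288c_1$. Applied to all the indices, (8) already proves (6) if $n$ is bounded or if $KQ>nH(t_0)$. We may therefore assume that $n$ is large, and that some $\tau\ge t_0$ solves

$$nH(\tau)=KQ .$$

Since $e^{-\lambda^2}\le Q/n\le H(\tau)\le e^{-\tau^2/4}$, we have $\tau\le2\lambda$.

Define two further levels $t_n$ and $T_n$ as follows.

- If $A=0$, let $t_n=T_n$ solve $n\tilde\Phi(t_n)=144\log n$.
- If $A>0$, let $t_n^2=2\log n-5\log\log n$ and $T_n^2=2(1+A)\log n$. Here $n\tilde\Phi(t_n)$ is of exact order $\log^2n$.

In both cases $\hat t>t_n$ implies $\hat t_A\ge T_n$, and for large $n$,

$$t_0\le t_n<\sqrt{2\log n},\qquad n\tilde\Phi(t_n)\ge144(1+2A)\log n,\qquad nH(T_n)\le c\Delta_A(n).$$

Let $t=\tau\wedge t_n$. Then

$$M(t)\le M(2\lambda)\le4Q=4nH(\tau)/K\le4nH(t)/K,$$

so that $c_1t^{-q}M(t)\le n\tilde\Phi(t)/72$. By Lemma 3,

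$$P(\hat t\le t)\le\exp\{-n\tilde\Phi(t)/72\}\le n^{-2(1+2A)}.$$

Take $T=\tau$ if $\tau\le t_n$, and $T=T_n$ otherwise. Either way $nH(T)\le KQ+c\Delta_A(n)$, and $\hat t_A<T$ implies $\hat t\le t$. The last term in (10) is thus at most $n^{-2A}\le c\Delta_A(n)$, and (6) follows. □

4.3. *Proof of Theorem 1.*

*Preliminaries.* We may take $C>0$. Note that

$$ap+1=(\alpha+\tfrac12)p,\qquad\zeta:=sq+1=(\sigma+\tfrac12)q>0,$$

so $ap>sq$ whenever $p\ge q$. If $p>q$, Hölder's inequality gives $\|\theta_j\|_q\le C2^{-(\alpha+1/2-1/q)j}$. The hypotheses then hold with $p$ replaced by $q$, and the right side of (5) is unchanged. So assume $p\le q$. Then $r''=a-s>0$ and $\|\theta_j\|_q\le C2^{-aj}$.

*Division of the risk.* The scaling coefficients contribute at most $cN^{-q/2}$. The unobserved levels contribute at most

$$C^q\sum_{j\ge J}2^{-(a-s)qj}\le cC^qN^{-r''q}.$$

At each level $L\le j<J$, apply Theorem 2 to $\mu=N^{1/2}\theta_j$, with a value $\lambda_j\ge1$ to be chosen. Since $\log(eK_j)$ is of exact order $j+1$, and $J\le c\log N$, the remainders satisfy

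$$\sum_{j=L}^{J-1}2^{sqj}\Delta_A(K_j)\le c\log^\nu N$$

in each of the three cases defining $\nu$. Put $B=CN^{1/2}$, and let $M_j$ be the function $M$ at level $j$. Then

$$M_j(\lambda)\le\min\{2^j\lambda^q,\ \lambda^{q-p}B^p2^{-apj},\ B^q2^{-aqj}\}.\tag{11}$$

It remains to choose the $\lambda_j$ so that

$$S:=\sum_{j=L}^{J-1}\{2^{sqj}M_j(\lambda_j)+2^{\zeta j}e^{-\lambda_j^2}\}\le c\{N^{q/2}\Lambda(C,N)+1\}.\tag{12}$$

*Case 1, $ap>sq$.* Define the real number $j_1$ by $2^{(\alpha+1/2)j_1}=B$. Write $y=j-j_1$ and take $\lambda_j^2=1+\zeta y_+$. For $y\le0$, the first bound in (11) shows that the $j$th term of $S$ is at most $2\cdot2^{\zeta j_1}2^{\zeta y}$. For $y>0$, the second bound shows that it is at most

$$2^{\zeta j_1}\{(1+\zeta y)^{(q-p)/2}2^{-(ap-sq)y}+(2/e)^{\zeta y}\}.$$

Both expressions decay geometrically in $|y|$. Hence

$$S\le c2^{\zeta j_1}=cB^{(1-2r)q}=cN^{q/2}\Lambda(C,N).$$

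*Case 2, $ap\le sq$.* Now $sp<ap\le sq$, so $a>s>0$. Use the same value $\lambda^2=1+\zeta J\le c\log N$ at every level. The terms $2^{\zeta j}e^{-\lambda^2}$ then have a bounded sum. Define $j_2$ by $2^{aj_2}=B/\lambda$, and write $y=j-j_2$. The last two bounds in (11) give

$$2^{sqj}M_j(\lambda)\le\lambda^q2^{sqj_2}\min\{2^{(sq-ap)y},\,2^{-(a-s)qy}\}.$$

The sum of the minima over $L\le j<J$ is at most $c$ if $ap<sq$, and at most $J$ if $ap=sq$. Finally, since $s/a=1-2r'$,

$$\lambda^q2^{sqj_2}=B^{(1-2r')q}\lambda^{2r'q}\le cN^{q/2}C^{(1-2r')q}N^{-r'q}\log^{r'q}N .$$

This proves (12), and with it the theorem. □

## 5. Further proofs and remarks.

5.1. *The posterior median and mean.* Regard these as rules $\eta(z,t)$, computed with the weight $w(t)$. With a modified threshold, the weight in use is thus $w(\hat t_A)$.

**PROPOSITION 1.** *Under (H), Theorems 1 and 2 hold for the posterior median when $0<q\le2$, and for the posterior mean when $1<q\le2$.*

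PROOF. By symmetry take $z\ge0$, and let $U$ have the posterior distribution. The probability that $U\ne0$ is

$$\pi=\frac{\rho(z)}{V(t)+\rho(z)},$$

and on this event $U$ has density $f(u)\propto\varphi(u-z)\gamma(u)$.

For $v\ge0$, symmetry and unimodality of $\gamma$ give $f(-v)\le f(v)$ and $f(z+v)\le f(z-v)$. Hence the posterior mean lies in $[0,\pi z]$ and the posterior median lies in $[0,z]$. This is (R1).

The density $f(z+v)$ is proportional to $\varphi(v)\gamma(z+v)/\gamma(z)$, and the ratio here lies between $e^{-\kappa|v|}$ and $e^{\kappa|v|}$. Therefore $E(|U-z|\mid U\ne0)\le c$. If $z=t+y$ with $y\ge0$, then (2) gives

$$1-\pi\le\rho(t)/\rho(z)\le e^{\kappa y-y^2/2}.$$

It follows that $(1-\pi)z\le t+c$ for every $z\ge0$, and so $E|U-z|\le t+c$. The mean is then within $t+c$ of $z$. By Markov's inequality, the median is within $2(t+c)$ of $z$. This is (R2).

The median satisfies (R3) by Section 2.2. The mean does not, but (R3) was used only to obtain (9). For the mean, take instead

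$$\psi_T(z)=|z|^q\min\{1,\rho(z)/V(T)\}^q .$$

The pointwise bounds in (9) hold because the mean is at most $\pi|z|$ in absolute value and $V$ is increasing. The region $|z|>T$ contributes at most $cH(T)$ to $E_0\psi_T$, as before.

For the rest, note that $\rho(T)\le1+V(T)\le cV(T)$ when $T\ge2$. Let $z=T-y$ with $0\le y\le T$, so that $T^2-z^2\ge(Ty+y^2)/2$. By (2), and because $q>1$,

$$\psi_T(z)\varphi(z)\le cT^q\varphi(T)\,e^{q\kappa y-(q-1)(T^2-z^2)/2}\le cT^q\varphi(T)\,e^{-(q-1)Ty/4}.$$

The integral over $y$ is at most $cT^{q-1}\varphi(T)\le cH(T)$. Thus (9) holds. □

5.2. *What the heavy tails are for.* Section 7.2 of [12] shows that adaptivity fails for the posterior median when $\gamma$ is a fixed normal density. Such a density does satisfy (1), since for variance $v$,

$$\rho(z)=(1+v)^{-1/2}\exp\{vz^2/(2+2v)\}.$$

By Theorem 1, hard or soft thresholding at the resulting $\hat t_A$ attains the bound (5). The failure therefore comes from the shrinkage rule, which violates (R2). The estimated threshold itself remains adequate. The other two conditions on $\gamma$ in [12], which bound and regularize its tails, are not needed for any of the results above.
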